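# Convergence of Elitist Genetic Programming with Subtree Crossover: An Exact Criterion on Depth and Size Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which limits on tree depth and tree size make elitist genetic programming converge. The algorithm applies subtree crossover and subtree mutation at fixed positive rates and at uniformly chosen nodes. Its random subtrees have full support and finite size variance, and it uses plus selection or generational replacement with elites. Under nondecreasing unbounded limits $h_t$ on depth and $\ell_t$ on size, it converges almost surely for every objective function if and only if $\sum_t\big(1/\ell_t+\ln t/(t\,h_t)\big)$ diverges. The critical depth is therefore about $\ln^2t$. When both limits exceed a constant multiple of $\ln t$, the partial sums also give the order of the exponent in the worst-case failure probability. The method yields a one-step condition on the variation operators that suffices in arbitrary search spaces. For positive mutation kernels, this condition is also necessary for convergence on all objective functions with a given optimal set.

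## I. INTRODUCTION

*Genetic programming* (GP) is the evolutionary algorithm (EA) whose individuals are program trees and whose operators replace one subtree by another [1]. We consider its use for minimizing an objective function $f$ about which nothing is assumed except that it is bounded below.

Rudolph [2] proved that an elitist EA converges on an arbitrary space if mutation reaches the $\epsilon$-optimal set with a probability bounded away from zero. He observed that crossover may drive the population to regions where this bound is lost, and he asked for conditions on single operators that go further. GP has exactly this difficulty. A tree with $n$ nodes is replaced as a whole with probability of order $1/n$, and crossover can make $n$ grow quickly [3]. Time-dependent lower bounds [4; 5] cover size limits with $\sum 1/\ell_t=\infty$. They say nothing about a pure depth limit that grows faster than $\ln t$.

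For the GP system defined in section II, with crossover and with limits tending to infinity, we show that almost sure convergence for every $f$ is equivalent to

$$\sum_{t=1}^\infty\left(\frac1{\ell_t}+\frac{\ln t}{t\,h_t}\right)=\infty. \tag{1}$$

Thus a depth limit $\ln^2t$ is safe, although it admits trees of superpolynomial size, whereas $\ln^{2+\epsilon}t$ alone is not. Without crossover no limit is needed.

The criterion follows from upper and lower bounds on the worst-case failure probability whose exponents agree up to constants. These bounds also apply to a constant depth limit $h$. Finding a fixed optimum with a sufficiently small fixed failure probability then takes $e^{\Theta(\sqrt h)}$ steps in the worst case, where [2] gives $e^{O(h)}$.

The closest earlier convergence theorem for trees of unbounded size is due to Schmitt and Droste [6]. It anneals the mutation and crossover rates to zero, rescales the fitness, and assumes a gap between optimal and other fitness values. Runtime analyses [7; 8] treat particular problems with mutation only; see [9; 10] for surveys. Convergence conditions on the Markov chain of an entire EA for a given $f$ appear in [11]. The general condition given here involves neither the selection rule nor the values of $f$ outside the target set.

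Section II fixes the model, section III contains the main results, and section IV derives (1) and further consequences.

## II. THE MODEL

Let $\mathcal M$ be a measurable space. An EA starts with finitely many individuals. At step $t\ge1$ it picks a *receiver* $X_t$ and a *donor* $X'_t$ among all individuals created so far, by any rule. It then draws an offspring $Y_t$ from a Markovian kernel $Q_t(X_t,X'_t;\cdot)$. Let $\mathcal F_t$ contain everything known just before $Y_t$ is drawn, including its parents. For a measurable target set $A$ put
$$T=\min\{t\ge1:Y_t\in A\}.$$

We say that an EA *converges* for $f$ if the best value in its population tends to $\inf f$ almost surely. For an elitist EA this means that every set $\{f<\inf f+\epsilon\}$ is visited almost surely. This notion is weaker than the complete convergence of [2], which amounts to finite expected hitting times.

In GP, $\mathcal M$ is the set of finite ordered trees over a finite set of symbols. We assume that there is a terminal $a$ and a function symbol $b$ of arity $k\ge2$. The size $|x|$ of a tree is its number of nodes. The depth $d(u)$ of a node is its distance from the root, and the depth of a tree is the largest depth of its nodes.

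To form $Y_t$, a uniformly random node of $X_t$ is chosen and its subtree is replaced by an independently chosen tree $S_t$:

- With probability $p_c\in[0,1)$, $S_t$ is the subtree at a uniformly random node of $X'_t$ (*crossover*).
- Otherwise $S_t$ is drawn from a fixed distribution $G$ (*mutation*).

We assume that $G$ gives positive probability to every tree and that the size has finite first and second moments $\gamma_1,\gamma_2$ under $G$. Growing a tree by a subcritical branching process that uses all symbols is an example.

The *limits* $h_t,\ell_t\in\mathbb N\cup\{\infty\}$ are deterministic and nondecreasing. If the new tree is deeper than $h_t$ or larger than $\ell_t$, then $Y_t=X_t$ instead. The initial individuals are fixed and obey the limits $h_1,\ell_1$. Put $\delta=(1-p_c)G(\{x^*\})$ for a given tree $x^*$. Whenever $x^*$ obeys the limits, mutation at the root gives

$$\mathsf P\{Y_t=x^*\mid\mathcal F_t\}\ge\delta/|X_t|. \tag{2}$$

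Our upper bounds hold for every way of choosing parents. The lower bounds concern *standard selection*, defined as follows. The population has $\mu$ members, and a generation consists of $\lambda$ steps whose parents come from this population. Every choice of a parent picks each best member with conditional probability at least $\beta>0$. The next population consists of the best $\mu$ among the $\lambda$ offspring and the best $\mu_0$ old members, where $1\le\mu_0\le\mu\le\mu_0+\lambda$. Ties are broken arbitrarily.

This includes $(\mu+\lambda)$ selection and generational replacement with elites, with parents drawn uniformly or by tournaments with replacement. We shall need one property of it. If all offspring of a generation satisfy $f\le c$, the number of members with $f\le c$ changes from $n$ to $\min\{\mu,\min\{n,\mu_0\}+\lambda\}\ge\min\{\mu,n+1\}$. After $\mu$ such generations in a row the entire population satisfies $f\le c$. We call this *takeover*.

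## III. MAIN RESULTS

We begin with a lemma for arbitrary search spaces. It says that a quantity cannot become large before time $T$ if its relative growth is dominated by the chance of hitting $A$.

**Lemma 1** *Let $1\le U_0\le U_1\le\cdots$, where $U_t$ is $\mathcal F_{t+1}$-measurable and $U_0<\infty$. Suppose that*
$$\mathsf E[U_t-U_{t-1}\mid\mathcal F_t]\le\mathsf P\{Y_t\in A\mid\mathcal F_t\}\,U_{t-1}$$
*on $\{T\ge t,\ U_{t-1}<\infty\}$ for all $t\ge1$. Then $\mathsf E[1_{\{T>t\}}U_t/U_0]\le1$ for all $t$.*

**Proof:** Write $p_t=\mathsf P\{Y_t\in A\mid\mathcal F_t\}$. On the stated event,
$$\mathsf E[1_{\{Y_t\notin A\}}U_t\mid\mathcal F_t]\le(1-p_t)U_{t-1}+\mathsf E[U_t-U_{t-1}\mid\mathcal F_t]\le U_{t-1}.$$
The claim follows by induction. $\square$

Call a measurable $V:\mathcal M\to[1,\infty]$ a *gauge* for $A$ if it has two properties. First,
$$\int\big(V(y)-V(x)\big)^+\,Q_t(x,x';dy)\le Q_t(x,x';A)\,V(x) \tag{3}$$
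for all $t$, all $x'$, and all $x\notin A$ with $V(x)<\infty$. Second, for each $r<\infty$ there is a $\delta_r>0$ such that $Q_t(x,x';A)\ge\delta_r$ whenever $x\notin A$ and $V(x)\le r$. The uniform bound of [2] is the case $V\equiv1$.

The $(1+1)$ EA keeps one individual and accepts an offspring exactly when it is not worse. For mutation it turns out to be the decisive case.

**Theorem 1** *Let the initial individuals lie outside $A$.*

*(a) If some gauge for $A$ is almost surely finite at the initial individuals, then $T<\infty$ almost surely under every rule for choosing parents.*

*(b) Let $Q_t(x,x';\cdot)=K(x,\cdot)$ with $K(x,A)>0$ for all $x\notin A$. Suppose that the $(1+1)$ EA with initial distribution $\nu$ hits $A$ almost surely for every bounded measurable $f$ whose set of minimizers is $A$. Then there is a gauge for $A$ that is finite $\nu$-almost everywhere.*

**Proof:** (a) Let $U_t$ be the largest value of $V$ seen up to step $t$. Then $U_t-U_{t-1}\le(V(Y_t)-V(X_t))^+$, so Lemma 1 applies. By monotone convergence, $\sup_tU_t<\infty$ almost surely on $\{T=\infty\}$. But $\mathsf P\{T>t,\ U_{t-1}\le r\}\le(1-\delta_r)^t\to0$ for each $r$.

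(b) Put $p(x)=K(x,A)$ and $D_n=\{x\notin A:p(x)<1/n\}$. For measurable $g:\mathcal M\to[0,1]$ vanishing on $A$, let
$$Lg(x)=\int_{A^c}\max\{g(x),g(y)\}\,K(x,dy).$$
The equation $Lg(x)=g(x)$ is equivalent to
$$\int\big(g(y)-g(x)\big)^+K(x,dy)=p(x)g(x). \tag{4}$$

Start from the zero function, and repeatedly replace $g$ by the function equal to $0$ on $A$, to $1$ on $D_n$, and to $Lg$ elsewhere. The iterates increase to a measurable $g_n$ that satisfies (4) outside $A\cup D_n$. On $D_n$ the left side of (4) vanishes. Comparing iterates shows that $g_{n+1}\le g_n$. Every $x\notin A$ eventually lies outside $D_n$, so by dominated convergence $g_\infty=\lim g_n$ satisfies (4) on all of $A^c$.

Let $f=0$ on $A$ and $f=2-g_\infty$ on $A^c$. Since $Lg_\infty=g_\infty$ on $A^c$, the value of $g_\infty$ at the current individual of the $(1+1)$ EA is a bounded martingale. By hypothesis it is eventually zero, and hence $\int g_\infty\,d\nu=0$.

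Choose $n_1<n_2<\cdots$ with $\int g_{n_i}\,d\nu\le2^{-i}$, and put $V=1+\sum_ig_{n_i}$. This function is finite $\nu$-almost everywhere, and summing the relations for the $g_{n_i}$ gives (3). Finally $V\ge i+1$ on $D_{n_i}$, so $p\ge1/n_i$ on $\{V\le i\}\setminus A$. $\square$

Summing hitting probabilities to obtain a Lyapunov function is a device of Mertens, Samuel-Cahn and Zamir [12]; see also [13] for programs with nondeterministic choice. Building a hardest objective function from the kernel itself goes back to He, Chen and Yao [14], who treat expected times in finite spaces.

We now turn to trees. Size is a poor measure of growth under crossover, since the mean size of a donated subtree is unbounded. We use instead
$$\varphi_s(x)=\sum_{u\in x}e^{-s\,d(u)},\qquad 0\le s\le1,$$
the level polynomial familiar from the study of random search trees [15]. Its growth can be bounded without any knowledge of the donor.

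**Lemma 2** *For every $\mathcal F_t$-measurable $s\in[0,1]$,*
$$s\,\mathsf E\left[\left(\frac{\varphi_s(Y_t)}{\varphi_s(X_t)}-1\right)^+\,\middle|\,\mathcal F_t\right]\le\frac{2+\gamma_1}{|X_t|}.$$

**Proof:** Assume $s>0$ and condition on $\mathcal F_t$. If $u$ is the chosen node, then $\varphi_s(Y_t)\le\varphi_s(X_t)+e^{-sd(u)}\varphi_s(S_t)$, whether or not a limit intervenes. The factor $e^{-sd(u)}$ is independent of $S_t$ and has mean $\varphi_s(X_t)/|X_t|$.

Under mutation, $\mathsf E\varphi_s(S_t)\le\gamma_1$. Under crossover, each node $w$ of the donor is counted once for itself and once for each of its ancestors, so
$$\mathsf E\varphi_s(S_t)=\frac1{|X'_t|}\sum_{w\in X'_t}\sum_{i=0}^{d(w)}e^{-si}\le\frac1{1-e^{-s}}\le\frac2s.\qquad\square$$

For the lower bound we need trees that gain about $m$ nodes per crossover while their depth increases by only $O(m)$ per doubling of size. The first two subtrees of the root will be called the *branches* of a tree.

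**Lemma 3** *Let $m_0=4$ and $m_j\le m_{j+1}\le5m_j/4$ be integers, and put $w_j=2^{j+1}m_j$. Divide $\mathbb N_0$ into consecutive intervals $I_0,I_1,\dots$ with $|I_j|=12\cdot2^{j+1}$. There are nonempty sets $B_0,B_1,\dots$ of trees over $\{a,b\}$ with the following properties for $i\in I_j$.*

*(i) Every tree in $B_i\cup B_{i+1}$ has size at most $97kw_j$ and depth at most $12(j+1)m_j$. Each of its branches has at least $8w_j$ nodes.*

*(ii) Every $x\in B_i$ has at least $w_j^2/2$ pairs of nodes $(u,v)$ such that replacing the subtree at $u$ by the subtree at $v$ gives a tree in $B_{i+1}$.*

**Proof:** Define *combs* by $\Gamma_0=a$ and $\Gamma_{n+1}=b(\Gamma_n,a,\dots,a)$. The comb $\Gamma_n$ has depth $n$, size $kn+1$, and more than $n$ leaves. Its *spine* is its leftmost path.

We first grow a single branch in stages. Write $N=2^{j+1}$ and $m=m_j$. Stage $j$ starts from a tree with $N$ marked disjoint subtrees equal to $\Gamma_{4m}$. For $j=0$ this tree is $b(\Gamma_{16},\Gamma_{16},a,\dots,a)$.

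Half of the marked combs are *hosts*. The others are *sources* and remain unchanged during the stage. A *piece* is a subtree $\Gamma_n$ of a source with $3m<n\le4m$. Exactly $Nm/2=w_j/2$ nodes of the sources are roots of pieces. The stage consists of $4N$ moves of the first kind, followed by $2N$ of the second.

1. Replace an original leaf of a host, not replaced before, by a copy of a piece. At least $2Nm-4N\ge w_j$ leaves are always available.
2. Take one of the $4N$ inserted pieces that has not yet been extended, and a node of its spine at relative depth in $(2m,3m]$. Replace the subtree there by a copy of a piece. At least $2Nm\ge w_j$ nodes are always available. The extended piece is a comb $\Gamma_n$ with $5m<n\le7m$.

Since $4m_{j+1}\le5m$, each of the $2N$ extended pieces contains a subtree $\Gamma_{4m_{j+1}}$. These subtrees are marked for the next stage.

No move decreases the size, so throughout stage $j$ the branch has at least $N(4km+1)\ge8w_j$ nodes. A move adds at most $4km$ nodes. As $\sum_{i\le j}w_i\le2w_j-2m_j$, the size is at most
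$$33k+1+24k\sum_{i\le j}w_i\le48kw_j.$$
A stage adds at most $7m$ to the depth, which is therefore at most $17+7(j+1)m_j$.

Now take a tree $b(x_1,x_2,a,\dots,a)$ and carry out each stage first in $x_1$ and then in $x_2$. This makes $12N$ moves in stage $j$. Let $B_i$ be the set of trees obtainable after exactly $i$ moves. The estimates above give (i), since $18\le5m_j$. The counts of available nodes give (ii). $\square$

The rate of convergence is governed by $\Lambda=\Lambda_1+\Lambda_2$, where
$$\Lambda_1(t)=\sum_{r=1}^t\frac1{\ell_r},\qquad\Lambda_2(t)=\sum_{r=1}^t\frac{\ln r}{r\,(h_r+\ln r)}.$$
For $t=\infty$ we read $\{T>t\}$ as $\{T=\infty\}$.

**Theorem 2** *Fix a tree $x^*$ and let $A=\{x^*\}$. For the GP system of section II there are constants $c,C>0$, independent of $f$, of $t$ and of the limits, with the following properties.*

*(a) If $x^*$ obeys the limits $h_1,\ell_1$, then for every $f$, every rule for choosing parents, and every $t$,*
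$$\mathsf P\{T>t\}\le C\,e^{-c\Lambda(t)}.$$

*(b) Let $p_c>0$, let selection be standard, and let $x^*$ not belong to the initial population. Let $t\in\mathbb N\cup\{\infty\}$, and suppose that $\min\{h_r,\ell_r\}\ge48\log_2(2r)$ for $t_0\le r\le t$. Then there is an $f$ with $f(x^*)=0$ and $1\le f\le2$ elsewhere such that*
$$\mathsf P\{T>t\}\ge c\,e^{-C\Lambda(t)}.$$

*The constants may depend on $x^*$, the symbols, $G$, $p_c$ and the initial population, and in (b) also on $\mu,\lambda,\beta,t_0$. The function in (b) may depend on $t$ and on the limits.*

**Proof of (a):** It suffices to treat finite $t$. By (2), $\mathsf P\{T>t\}\le e^{-\delta\Lambda_1(t)}$. We prove a bound in terms of $\Lambda_2$. The geometric mean of the two bounds then gives the claim.

Let $n_*\ge2$ bound the initial sizes, and fix an integer $n\ge n_*$. Let $M_r$ be the maximum of $n$, of $r$, and of all sizes seen up to step $r$. Put
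$$n_j=n^{5^j},\qquad L_j=\ln n_j,\qquad s_j=\frac{L_j}{h_{n_{j+1}}+L_j},\qquad\tau_j=\min\{r\ge0:M_r\ge n_j\}.$$
Then $\tau_0=0$ and $\tau_j\le n_j$. *Epoch* $j$ consists of the steps $\tau_j<r\le\tau_{j+1}$, so the epoch of a step is known before that step is made.

Let $\kappa=\delta/(3+\gamma_1)\le1$ and $U_0=1$. For $r$ in epoch $j$ define
$$\rho_r=\max\left\{1,\frac{\varphi_{s_j}(Y_r)}{\varphi_{s_j}(X_r)}\right\},\qquad\frac{U_r}{U_{r-1}}=1+\frac\kappa{|X_r|}+\kappa s_j(\rho_r-1).$$
By (2) and Lemma 2, the sequence $(U_r)$ satisfies the hypothesis of Lemma 1.

Let $E$ be the event that there is no step $r$ at which mutation draws a subtree with more than $\max\{r,n\}$ nodes. Markov's inequality gives
$$\mathsf P(E^c)\le\gamma_2\sum_{r\ge1}\max\{r,n\}^{-2}\le2\gamma_2/n.$$
On $E$ we have $M_r\le2M_{r-1}$, and hence $M_{\tau_j}\le2n_j\le n_j^2$. We claim that on $E$
$$U_{\tau_{j+1}}/U_{\tau_j}\ge\exp(\kappa s_jL_j/2). \tag{5}$$
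This is trivial if $s_j=0$. Otherwise there are two cases.

Suppose first that some offspring of epoch $j$ has at least $n_j^4$ nodes. Its depth is at most $h_{n_{j+1}}\le L_j/s_j$, so its value of $\varphi_{s_j}$ is at least $n_j^3$. The largest value of $\varphi_{s_j}$ seen up to step $\tau_j$ is at most $n_j^2$, and step $r$ multiplies this record by at most $\rho_r$. Thus the product of the $\rho_r$ over the epoch is at least $n_j$. Bernoulli's inequality gives $U_r/U_{r-1}\ge\rho_r^{\kappa s_j}$, and (5) follows.

Suppose next that there is no such offspring. Then $\tau_{j+1}=n_j^5$, and the epoch has at least $n_j^5-n_j$ steps. Each satisfies $U_r/U_{r-1}\ge1+\kappa n_j^{-4}\ge\exp(\kappa n_j^{-4}/2)$. Since $n_j-1\ge L_j\ge s_jL_j$, we again obtain (5).

The depth limits are nondecreasing, so
$$\Lambda_2(n_{j+2})-\Lambda_2(n_{j+1})\le\frac{L_{j+2}(L_{j+2}-L_{j+1})}{h_{n_{j+1}}+L_j}=500\,s_jL_j.$$
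Moreover $\Lambda_2(n_1)\le5\ln n$. If $n_J\le t<n_{J+1}$, the epochs $0,\dots,J-1$ are complete at time $t$. Therefore, on $E$,
$$\ln U_t\ge\frac\kappa{1000}\big(\Lambda_2(t)-5\ln n\big).$$
This also holds for $t<n_0$, when the right side is negative. Lemma 1 now yields
$$\mathsf P\{T>t\}\le\frac{2\gamma_2}n+n^{\kappa/200}e^{-\kappa\Lambda_2(t)/1000}.$$
With $n=\lceil n_*e^{\Lambda_2(t)/10}\rceil$ this is at most a constant times $e^{-\kappa\Lambda_2(t)/2000}$. $\square$

**Proof of (b):** The limits after step $t$ do not affect the event $\{T>t\}$, so we set them to $\infty$. Then $\Lambda(\infty)=\Lambda(t)$, which we may assume finite, and it suffices to bound $\mathsf P\{T=\infty\}$ from below. Implied constants have the dependence stated in the theorem.

*Step 1: the objective function.* Put $h'_r=\max\{h_r,48\log_2(2r)\}$, so that $h'_r=h_r$ for $r\ge t_0$. Define $\eta_i=1/h'_{2^i}$ and
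$$\bar m_j=\left\lfloor\inf_{i\ge j}\frac{h'_{2^i}}{12(i+1)}\right\rfloor,\qquad m_0=4,\qquad m_{j+1}=\min\{\bar m_{j+1},\lfloor5m_j/4\rfloor\}.$$
The $\bar m_j\in[4,\infty]$ are nondecreasing. Hence Lemma 3 applies, and
$$12(j+1)m_j\le h'_{2^j},\qquad2^{j+3}\le w_j\le8\,(5/2)^j. \tag{6}$$

For integers $m\ge4$ we have $\lfloor5m/4\rfloor\ge8m/7$. Thus $1/m_{j+1}\le1/\bar m_{j+1}+7/(8m_j)$, which gives $\sum_j1/m_j\le2+8\sum_j1/\bar m_j$. Since $(\eta_i)$ is nonincreasing,
$$\frac1{\bar m_j}\le24\sup_{i\ge j}(i+1)\eta_i\le24\Big((j+1)\eta_j+\sum_{i>j}\eta_i\Big).$$
Summing over $j$ gives $\sum_j1/\bar m_j\le48\sum_i(i+1)\eta_i$. The terms $i=0,1$ of the last sum are bounded. For $i\ge2$, the indices $2^{i-1}<r\le2^i$ contribute at least $(i-1)\eta_i(\ln2)/4$ to $\Lambda_2(\infty)$. Consequently,
$$\sum_j1/m_j=O(1+\Lambda_2(t)). \tag{7}$$

By Lemma 3(i), a tree lies in only finitely many $B_i$. The largest such $i$, if there is one, is its *level*, and the $j$ with $i\in I_j$ is the *stage* of that level. Put $f(x^*)=0$. For $x\ne x^*$, put $f(x)=1+1/(i+2)$ if $x$ has level $i$, and $f(x)=2$ if $x$ has no level.

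*Step 2: blocks of generations.* Let $j_0$ be a constant with $2^{j_0+3}>|x^*|$, to be enlarged in Step 4. Call a population *clean* if all its members have a level of stage at least $j_0$.

Suppose that a generation ends at step $r\ge t_0$ with a clean population whose smallest level is $i\in I_j$. A *block* of stage $j$ then begins. It is *free* if $r\ge2^j$ and $\ell_r\ge97kw_j$. Its *goal* is $i+1$ if it is free, and $i$ otherwise.

The block *fails*, and stops, as soon as an offspring has fewer than $w_j$ nodes. Otherwise it *succeeds* at the end of the first subsequent generation after which all members have level at least the goal. The next block begins there. The tree $x^*$ cannot be created without a failure.

By elitism, a best member has level at least $i$ throughout the block. At each step it is crossed with itself with probability at least $\beta^2p_c$. There are two cases.

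- If it has reached the goal, then replacing a leaf by a leaf reproduces it. This has probability at least $1/4$, because at least half of its nodes are leaves and all leaves carry the label $a$.
- Otherwise its level is $i$ and the block is free. By Lemma 3, the crossover gives a tree in $B_{i+1}$ with probability at least $1/(2\cdot97^2k^2)$. This tree obeys the limits, by Lemma 3(i) and (6).

Each offspring therefore reaches the goal with conditional probability at least $q=\beta^2p_c/(2\cdot97^2k^2)$. By takeover, the number $\sigma$ of steps in the block satisfies, conditionally on the past,
$$\mathsf P\{\sigma>\lambda\mu n\}\le(1-q^{\lambda\mu})^n.$$
Hence $\mathsf E\sigma=O(1)$. By (6) there is an integer $R=O(j+1)$ with $\mathsf P\{\sigma>R\}\le1/w_j$.

*Step 3: the probability of failure.* Inferior offspring may survive and reproduce within a block, so we must control repeated cuts. Following receivers backwards assigns to each individual of the block an ancestor $z$ in the starting population. Let $j'\ge j$ be the stage of $z$. The individual *inherits* those nodes of $z$ that have not been cut off along this line.

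Call a node in a branch of $z$ *heavy* if its subtree in $z$ contains more than a fraction $1/(2R)$ of that branch. Nodes of equal depth have disjoint subtrees, so $z$ has at most $4R\cdot12(j'+1)m_{j'}$ heavy nodes.

Suppose that at most $R$ steps of the block have been made, that none chose the root of its receiver, and that at most one chose an inherited heavy node of its receiver. Along any line of descent, one branch of $z$ has then been cut only at nodes that are not heavy, and at least half of it remains. Every individual with ancestor $z$ thus has at least $4w_{j'}$ nodes. In particular, the block has not failed. Moreover, the next step chooses a root with probability at most $1/w_j$, and an inherited heavy node with probability at most
$$\frac{48R(j'+1)m_{j'}}{4w_{j'}}\le6R(j+1)2^{-j}=:\epsilon_j.$$

A failure therefore requires $\sigma>R$, or else a root or two heavy nodes among the first $\min\{\sigma,R\}$ choices. Considering whichever of the last two events occurs first, we obtain
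$$\mathsf P\{\text{failure}\mid\text{past}\}\le\frac1{w_j}+\frac{\mathsf E\sigma}{w_j}+(R\epsilon_j)^2\le\frac{C_1}{w_j}. \tag{8}$$
Here we used $(R\epsilon_j)^2=O((j+1)^64^{-j})$ and (6). The constant $C_1$ does not depend on $j_0$.

*Step 4: all blocks together.* Enlarge $j_0$ so that $2^{j_0+3}\ge2C_1$. Let $\pi_n\le1/2$ denote the bound (8) for the $n$-th block. It is known when that block begins.

The smallest level never decreases from one block to the next, and it increases after a successful free block. So stage $j$ has at most $12\cdot2^{j+1}$ free blocks. It has at most $2^j$ blocks that begin before step $2^j$. Every remaining block begins at a step $r$ with $1/w_j<97k/\ell_r$, and these steps are distinct. By (7), along every run,
$$\sum_n\pi_n\le13C_1\sum_j\frac1{m_j}+97kC_1\Lambda_1(t)\le C_2(1+\Lambda(t)).$$

By (8), the indicator that the first $n$ blocks succeed, multiplied by $\prod_{i\le n}(1-\pi_i)^{-1}$, has expectation at least $1$. The product is at most $\exp(2\sum_i\pi_i)$. Hence, from a clean population, all blocks succeed with probability at least $\exp(-2C_2(1+\Lambda(t)))$.

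*Step 5: the start.* Choose $z\in B_i$ for some $i\in I_{j_0}$. Its size is bounded by a constant, by (6). Thus $G(\{z\})$ is bounded below, and the limits admit $z$ from some constant step $t_1\ge t_0$ onwards. Take $t_1$ to be a multiple of $\lambda$.

With probability bounded below, each of the first $t_1$ steps copies its donor by a crossover of root with root, and each of the next $\lambda\mu$ steps creates $z$ by mutation at the root. Then $x^*$ has not been created, and the population is clean by takeover. Together with Step 4 this proves (b). $\square$

## IV. DISCUSSION

Theorem 2 reduces the question of convergence to the inspection of a series.

**Theorem 3** *Consider the GP system of section II with standard selection and $h_t,\ell_t\to\infty$, where infinite limits are allowed. It converges for every objective function that is bounded below if and only if $p_c=0$ or (1) holds. These conditions are sufficient under every elitist selection rule.*

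**Proof:** Suppose that $\Lambda(\infty)<\infty$. By monotonicity, the indices $t/2<r\le t$ contribute at least $t/(2\ell_t)$ to $\Lambda_1$. The indices $\sqrt t<r\le t$ contribute at least a constant times $\ln^2t/(h_t+\ln t)$ to $\Lambda_2$. Both contributions tend to zero, so $\ell_t/t\to\infty$ and $h_t/\ln^2t\to\infty$. In particular the series in (1) converges. Since that series dominates $\Lambda(\infty)$, condition (1) is equivalent to $\Lambda(\infty)=\infty$.

If (1) fails and $p_c>0$, the growth just established allows us to apply Theorem 2(b) with $t=\infty$. This gives an $f$ for which GP does not converge.

For sufficiency, fix any tree $x^*$ and condition on the run up to a step at which the limits admit it. Regard all individuals created so far as initial, and assume that $x^*$ is not among them. If (1) holds, then $\Lambda$ also diverges for the shifted limits, and Theorem 2(a) shows that $x^*$ is created almost surely.

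If $p_c=0$, let $V(x)=|x|^\kappa$ with $\kappa=\delta/\gamma_1\le1$. Then $(V(Y_t)/V(X_t)-1)^+\le\kappa|S_t|/|X_t|$. By (2), $V$ is a gauge for $\{x^*\}$, and Theorem 1(a) applies. In both cases every tree is eventually created, and elitism gives convergence. $\square$

In the rest of this section let $p_c>0$ and let selection be standard. Fix a tree $x^*$ that obeys the first limits and is not in the initial population. The worst case is taken over all $f$ with unique minimizer $x^*$.

As an illustration, take no size limit and $h_t=h_1+\lfloor(\ln t)^\alpha\rfloor$. Theorem 2 gives the following behavior as $t\to\infty$.

| Exponent | Worst-case value of $\mathsf P\{T>t\}$ |
|---|---|
| $1<\alpha<2$ | $\exp(-\Theta((\ln t)^{2-\alpha}))$ |
| $\alpha=2$ | $(\ln t)^{-\Theta(1)}$ |
| $\alpha>2$ | bounded away from zero |

In all three cases the uniform one-step bounds obtained from (2) are summable, so the arguments of [2; 4; 5] cannot separate them. What distinguishes them is the cost of building a large tree. Passing from size $n$ to size $n^4$ within depth $h$ exposes the roots to about $(\ln n)^2/h$ mutations or more, however the parents are chosen.

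In practice the depth limit is usually constant. The search space is then finite, and the question is how long the search takes.

**Corollary 1** *Let $h_t\equiv h$ and $\ell_t\equiv\infty$, and let $h\to\infty$ with all else fixed. For each sufficiently small fixed $\epsilon>0$, the least $t$ with $\sup_f\mathsf P\{T>t\}\le\epsilon$ is $e^{\Theta(\sqrt h)}$. In contrast, $\sup_f\mathsf ET=e^{\Theta(h)}$.*

**Proof:** For $2\le t\le2^{h/48-1}$, both parts of Theorem 2 apply with $t_0=1$, and $\Lambda(t)=\Theta(\ln^2t/h)$. Take $\epsilon<c$ and $t=\lfloor e^{\theta\sqrt h}\rfloor$. For large constant $\theta$ the upper bound is below $\epsilon$, and for small constant $\theta$ the lower bound exceeds $\epsilon$.

With $t=\lfloor e^{\theta h}\rfloor$ and small $\theta$, part (b) gives $\mathsf ET\ge t\,\mathsf P\{T>t\}=e^{\Omega(h)}$. The upper bound on $\mathsf ET$ follows from (2), as all sizes are $e^{O(h)}$. $\square$

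Many implementations let mutation draw only subtrees of bounded depth. Under generational replacement this does not alter the criterion.

**Corollary 2** *For $p_c>0$, the equivalence in Theorem 3 remains true if $G$ is only required to be positive on the trees of depth at most one, provided that $\mu_0+\lambda=\mu$ and every choice of a parent picks each member with conditional probability at least $\beta$.*

**Proof:** Theorem 2(a) uses the support of $G$ only through $G(\{x^*\})>0$. Under (1), it therefore shows that the one-node tree $a$ is created infinitely often. All offspring survive for one generation. Once the limits admit a given tree $x$, each such copy of $a$ is developed into $x$ within $|x|$ generations, by mutations at leaves, with probability bounded below. So $x$ is created almost surely.

Theorem 2(b) uses full support only in Step 5. Choose $x^*=b(a,\Gamma_n,a,\dots,a)$ with $n\ge1$ outside the initial population. With positive probability, $a$ is created after step $t_1$ and developed into $z$ by mutations at leaves, while all other offspring are copies. If the first child of the root is expanded first, no intermediate tree equals $x^*$. Copying $z$ for $\mu$ generations then gives a clean population. $\square$

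These are worst-case statements. The functions in Theorem 2(b) reward particular tree shapes, and the exponent in Theorem 2(a) carries the factor $G(\{x^*\})$, which is small for a large program. The results identify the limits under which a guarantee for all problems exists. They do not recommend a limit for any particular problem.

## V. OUTLOOK

Three questions remain open here. The rate in Theorem 2 is determined only up to constant factors in the exponent, and only for limits of at least $48\log_2(2t)$. The converse in Theorem 1 is proved for mutation alone, and with crossover a necessary condition may require gauges defined on populations. Finally, it would be useful to know whether the critical depth is still $\ln^2t$ when $f$ depends only on the Boolean or arithmetic function that a program computes.

## REFERENCES

[1] J.R. Koza. *Genetic Programming*. MIT Press, Cambridge (MA), 1992.

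[2] G. Rudolph. Convergence of evolutionary algorithms in general search spaces. In *Proceedings of the IEEE International Conference on Evolutionary Computation*, pp. 50–54, 1996.

[3] W.B. Langdon. Quadratic bloat in genetic programming. In *Proceedings of GECCO 2000*, pp. 451–458, 2000.

[4] L.P. Devroye. On the convergence of statistical search. *IEEE Transactions on Systems, Man, and Cybernetics*, 6(1):46–56, 1976.

[5] F.J. Solis and R.J.-B. Wets. Minimization by random search techniques. *Mathematics of Operations Research*, 6:19–30, 1981.

[6] L.M. Schmitt and S. Droste. Convergence to global optima for genetic programming systems with dynamically scaled operators. In *Proceedings of GECCO 2006*, pp. 879–886, 2006.

[7] G. Durrett, F. Neumann, and U.-M. O'Reilly. Computational complexity analysis of simple genetic programming on two problems modeling isolated program semantics. arXiv:1007.4636, 2010.

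[8] B. Doerr, T. Kötzing, J.A.G. Lagodzinski, and J. Lengler. Bounding bloat in genetic programming. arXiv:1806.02112, 2018.

[9] R. Poli, L. Vanneschi, W.B. Langdon, and N.F. McPhee. Theoretical results in genetic programming: the next ten years? *Genetic Programming and Evolvable Machines*, 11(3–4):285–320, 2010.

[10] A. Lissovoi and P.S. Oliveto. Computational complexity analysis of genetic programming. In B. Doerr and F. Neumann (eds.), *Theory of Evolutionary Computation*, pp. 475–518. Springer, 2020.

[11] J. He and X. Yu. Conditions for the convergence of evolutionary algorithms. *Journal of Systems Architecture*, 47(7):601–612, 2001.

[12] J.-F. Mertens, E. Samuel-Cahn, and S. Zamir. Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities. *Journal of Applied Probability*, 15(4):848–851, 1978.

[13] R. Majumdar and V.R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. *Proceedings of the ACM on Programming Languages*, 9(POPL), 2025.

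[14] J. He, T. Chen, and X. Yao. On the easiest and hardest fitness functions. *IEEE Transactions on Evolutionary Computation*, 19(2):295–305, 2015.

[15] J. Jabbour-Hattab. Martingales and large deviations for binary search trees. *Random Structures and Algorithms*, 19(2):112–127, 2001.
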